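# Bifractional Brownian Motion of Neurons under One-pass Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of stochastic gradient descent (SGD) in overparametrized networks show that the neurons move little, but not how they move. We determine their motion in a two-layer ReLU network trained with a constant step size on a noisy stream whose inputs are uniform on $\mathbb S^{d-1}$. After rescaling, the neurons converge to independent bifractional Brownian motions of index $(d-1)/(2d)$. This gives exact asymptotics for the distance from initialization and for the number of sign flips. Up to logarithms, a network of width $m$ may be trained for $m^{(d-2)/(d+1)}$ steps from Gaussian initial weights, and for $m^{d/(d+1)}$ steps from normalized ones. A matching lower bound shows that the latter exponent is sharp for linearizing the weights.

## 1 Introduction

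Xu and Zhu (2021) study two-layer ReLU networks trained by one pass of SGD over a data stream. They compare the network with its neural tangent kernel (NTK) by controlling two quantities: the distance $\|W(t)-W(0)\|_{\rm F}$, and the number $S_t(x)$ of neurons whose sign at the input $x$ has flipped. Their simulations, which use a constant step size, track both. Their theory bounds the distance by $O(t)$.

We ask what law these curves follow and, more precisely, what the path of a single neuron looks like.

A linear model suggests an answer. Label noise excites every eigendirection of the NTK. After $t$ steps, the directions with eigenvalue above $1/t$ have reached equilibrium, and there are about $t^{(d-1)/d}$ of them. The squared distance should grow at this rate. The difficulty is that the network is not linear: its gradient is discontinuous, the NTK has no spectral gap, and the distance diverges. Our contributions are as follows.

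- We show that each neuron performs a subdiffusive Gaussian motion orthogonal to its initial direction. With $H=\frac{d-1}{2d}$, the distance after $T$ steps is asymptotic to $\kappa T^H$, and the average number of sign flips is asymptotic to a multiple of $\sqrt m\,T^H$. The constants are explicit and do not depend on the target function.

- For normalized symmetric initialization and long streams, we show that the relative error of linearizing the weights is $(T^{1+1/d}/m)^{1/4}$, from above and below, up to logarithms.

- To reach widths close to the length of the stream, we exploit cancellation in time. At each time scale, the Lipschitz constant of the accumulated gradient field and the displacement of a neuron have exponents that sum to one. Their interaction can therefore be summed over scales with only a logarithmic loss.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\hat w=w/|w|$, $\|\cdot\|_p$ for the $L^p(\mu)$ norm, and $\mathbb E_t$ for expectation given the initialization and the samples before time $t$. The letter $C$ denotes constants, and $L$ denotes factors of the form $(\log m)^C$. Both may change from line to line. They may depend on $d$, the step size, the target, and the laws of the noise and of the initial weights.

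## 2 Related Work

**SGD in the kernel regime.** Following Jacot et al. (2018), prediction error bounds for streaming data were proved by Xu and Zhu (2021, 2024) and, for smooth activations, by Nitanda and Suzuki (2021). Zhou et al. (2026) obtain minimax rates for deep ReLU networks of polynomial width; their linearization bound for gradient descent assumes $m\gtrsim(\eta T)^7$. These works allow more general inputs than we do, but they bound the motion of the weights only from above.

**Anomalous diffusion of the weights.** Power laws for the displacement under SGD were measured by Chen et al. (2020) and Kunin et al. (2021). The latter explain them by summing Hessian modes in an Ornstein–Uhlenbeck model, and the mode count above is of the same kind. Tan et al. (2021) and Hennick and De Baerdemacker (2025) postulate fractional models of SGD. We know of no earlier derivation of a fractional limit from the SGD recursion of a nonlinear network.

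**Motion caused by label noise.** Li et al. (2022) describe the slow motion along a manifold of minimizers, for a fixed model and a vanishing step size. Zhang et al. (2026) show that label noise ends lazy training in linear networks. Zhao et al. (2026) study nearby ReLU neurons through the rare inputs on which their gates disagree. Such inputs also drive our lower bound.

## 3 Main Result

### 3.1 Problem Setup

Fix $d\ge3$ and let $\mu$ be uniform on $\mathbb S=\mathbb S^{d-1}$. The samples are i.i.d., with $X_t\sim\mu$ and $y_t=f^*(X_t)+e_t$. The noise is independent of the input, centered and sub-Gaussian, with variance $\tau^2>0$. The network is
$$f(x;W)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\sigma(\langle W_j,x\rangle),\qquad \sigma(z)=\max\{z,0\}.$$

The $a_j$ are independent random signs and are not trained. Independently of them, the rows $W_j(0)$ are i.i.d. copies of a rotation-invariant vector $w$. We treat two cases.

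- *Gaussian rows:* $w\sim N(0,I_d)$. Put $\lambda=m^{-1/d}/\log m$.
- *Bounded rows:* $\lambda\le|w|\le C$ for a constant $\lambda\in(0,1]$. An example is a Gaussian vector normalized to length $\sqrt d$.

We also allow the *symmetric initialization*, in which $m/2$ neurons are drawn as above and $W_{j+m/2}(0)=W_j(0)$, $a_{j+m/2}=-a_j$. Let $\theta_j=\hat W_j(0)$.

Let $V(x,w)=x\mathbf 1\{\langle w,x\rangle\ge0\}$, and write $V_x=V(x,\cdot)$ and $V^\theta=V(\cdot,\theta)$. Define
$$\mathsf Jh(\theta)=\int h(x)V(x,\theta)\,\mu(dx).$$
Then $\mathsf\Phi=\mathsf J^*\mathsf J$ is the NTK operator. We assume $f^*=\mathsf J^*v^*$ for a bounded vector field $v^*$. This covers every sum of a linear function and an even polynomial.

Put $\Delta_t=f^*-f(\cdot;W(t))$, $r_t=\Delta_t(X_t)+e_t$, and
$$u_j(t)=a_j\sqrt m\,\big(W_j(t)-W_j(0)\big).$$
One-pass SGD on the quadratic loss, with a constant step size $\eta\in(0,4)$, reads
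$$u_j(t+1)=u_j(t)+\eta\, r_t\,V(X_t,W_j(t)).\tag{1}$$
We compare it with the infinitely wide linearized network trained on the noise alone:
$$U_0=0,\qquad U_{t+1}=U_t+\eta\,\bar r_tV_{X_t},\qquad \bar\Delta_t=-\mathsf J^*U_t,\qquad \bar r_t=\bar\Delta_t(X_t)+e_t.\tag{2}$$

### 3.2 Main Theorems

Set
$$H=\frac{d-1}{2d},\quad \nu=\frac{2\eta\tau^2}{4-\eta},\quad b_d=\frac{2^{d-2}\,\Gamma(d/2)^2}{\pi^2},\quad \kappa^2=\nu\,\frac{\Gamma(1/d)}{(d-1)!}\,(2\eta b_d)^{2H}.$$
Let $\mathcal B^1,\mathcal B^2,\dots$ be independent $\mathbb R^d$-valued processes, independent of the $\theta_j$, whose coordinates are independent centered Gaussian processes with covariance
$$2^{-2H}\big[(s+s')^{2H}-|s-s'|^{2H}\big].$$
Each coordinate is the bifractional Brownian motion of Houdré and Villa (2003) with parameters $(1/2,2H)$.

**Theorem 1.** There is a constant $c$ with the following property. Suppose $m\to\infty$ and
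$$(\log m)^c\le T\le (m\lambda^2)^{d/(d+1)}(\log m)^{-c}.\tag{3}$$

(a) For every fixed $q$, jointly with $\theta_1,\dots,\theta_q$ and as processes in $s\in[0,1]$,
$$\Big(T^{-H}u_j(\lfloor sT\rfloor)\Big)_{j\le q}\ \Rightarrow\ \Big(\frac{\kappa}{\sqrt{d-1}}\,(I-\theta_j\theta_j^\top)\,\mathcal B^j_s\Big)_{j\le q}.$$

(b) Let $\chi_{d-1}$ be the length of a standard Gaussian vector in $\mathbb R^{d-1}$. In probability,
$$\frac{\|W(T)-W(0)\|_{\rm F}}{T^H}\to\kappa,\qquad \frac{\int S_T\,d\mu}{\sqrt m\,T^H}\to\frac{\kappa\;\mathbb E\chi_{d-1}\;\mathbb E|w|^{-1}}{\pi\sqrt{d-1}},\qquad \frac1T\sum_{t<T}\|\Delta_t\|_2^2\to\frac{\eta\tau^2}{4-\eta}.$$

Theorem 1 rests on a coupling that holds for all neurons at once. Let
$$\delta=\frac{T^H}{\lambda\sqrt m}+m^{-1/(d-1)}+T^{-3/d}.$$

**Theorem 2.** Under (3), the following hold with probability tending to one.

(a) We have
$$\max_{j\le m,\;t\le T}|u_j(t)-U_t(\theta_j)|\le L\sqrt{T\delta},\qquad \frac1T\sum_{t<T}\|\Delta_t-\bar\Delta_t\|_2^2\le L\delta .$$

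(b) Suppose the rows are bounded and the initialization is symmetric. Suppose also that $T\ge\sqrt m$ and that the first term of $\delta$ is the largest, as is the case near the upper end of (3). Then
$$\max_{t\le T}|u_1(t)-u_{1+m/2}(t)|\ge\sqrt{T\delta}/\log m .$$

**Remark 1.** A model that freezes the gates in (1) at their initial values assigns the same $u_j$ to the two neurons in Theorem 2(b), whatever residuals it uses. In that setting, the best relative error of such a model is therefore
$$\sqrt{T\delta}/T^H\asymp(T^{1+1/d}/m)^{1/4},$$
up to logarithms. It ceases to be polynomially small at $T=m^{d/(d+1)}$.

**Remark 2.** For Gaussian rows, $\mathbb E\chi_{d-1}\,\mathbb E|w|^{-1}=1$, and (3) allows $T\le m^{(d-2)/(d+1)}/L$. We do not reach the exponent $d/(d+1)$ in this case, because our estimates are governed by the shortest row.

## 4 Proof of Theorems 1 and 2

Put
$$K=T^{1/d},\qquad \rho=\delta(\log m)^{c_1},\qquad R=\sqrt{T\rho}=T^H\sqrt{K\rho}\ge1 .$$
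The constant $c_1\ge2$ is fixed in Section 4.2, and $c$ is chosen last. By (3), $K\delta\le(\log m)^{-c/d}$ for large $m$. We may thus assume $L\sqrt{K\rho}\to0$ for each of the finitely many factors $L$ below.

### 4.1 Proof Overview

We first identify the limit of (2).

**Lemma 1.** Theorem 1(a) holds with $U_t(\theta_j)$ in place of $u_j(t)$. All moments of $T^{-H}U_T(\theta_1)$ are bounded, and $T^{-1}\sum_{t<T}\|\bar\Delta_t\|_2^2\to\nu/2$ in probability.

To compare (1) with (2), define
$$g_t=\Delta_t-\bar\Delta_t,\qquad B_t=\eta\sum_{s<t}\mathsf J\Delta_s,\qquad \bar B_t=\eta\sum_{s<t}\mathsf J\bar\Delta_s,\qquad G_t=B_t-\bar B_t .$$
For any neuron $j$ and direction $\theta$,
$$u_j(t)-U_t(\theta)=G_t(\theta)+D_t(j,\theta)+M_t(\theta)+Z_t(j,\theta),\tag{4}$$
where
$$\begin{aligned}
D_t(j,\theta)&=\eta\sum_{s<t}\big[\mathsf J\Delta_s(\hat W_j(s))-\mathsf J\Delta_s(\theta)\big],\\
M_t(\theta)&=\eta\sum_{s<t}g_s(X_s)V(X_s,\theta)-G_t(\theta),\\
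Z_t(j,\theta)&=\eta\sum_{s<t}r_s\big[V(X_s,W_j(s))-V(X_s,\theta)\big]-D_t(j,\theta).
\end{aligned}$$
Both $M$ and $Z$ are martingales. Call $(j,\theta)$ *admissible* if $|\theta-\theta_j|\le\rho/2$. Sup norms of $D$ and $Z$ are taken over admissible pairs.

We measure paths by their square variation. For a path $Y$, let $Y^n$ be the path stopped at time $n$ and set to zero at negative times. For an integer interval $I=[s,t)$, put $Y_I=Y_t-Y_s$. Define
$$[Y;p]^2=\sup\sum_I\|Y_I\|_p^2,$$
with the supremum over families of disjoint intervals. A subscript $\le N$ or $\ge N$ restricts their lengths. We write $[Y]=[Y;\infty]$, and $[Y;\mathrm{Lip}]$ when the Lipschitz seminorm is used. Let
$$\omega_n=\sum_{t<n}\big(g_t(X_t)^2+\|g_t\|_2^2\big),\qquad \mathcal E_n=[G^n]+[D^n]+[M^n]+[Z^n]+\sqrt{\omega_n}.$$

**Proposition 1.** On the events $\Omega_1,\dots,\Omega_4$ of Section 4.2, for $1\le n\le T$, the bound $\mathcal E_{n-1}\le T^H$ implies $\mathcal E_n\le LR$.

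*Proof of Theorem 2(a).* Section 4.3 shows that the four events have probability tending to one. Since $\mathcal E_0=0$ and $LR\le T^H$, induction gives $\mathcal E_T\le LR$. Now take $\theta=\theta_j$ in (4). ∎

*Proof of Theorem 1.* Since $LR=o(T^H)$, part (a) and the last limit in (b) follow from Lemma 1 and Theorem 2(a).

For the other two limits, note that $\|W(T)-W(0)\|_{\rm F}^2=m^{-1}\sum_j|u_j(T)|^2$. Also, $\pi\int S_T\,d\mu$ is the sum of the angles
$$\angle\big(W_j(T),W_j(0)\big)=(1+O(\rho))\,\frac{|(I-\theta_j\theta_j^\top)u_j(T)|}{\sqrt m\,|W_j(0)|},$$
where we used (8) below. In both averages we may replace $u_j(T)$ by $U_T(\theta_j)$. The lengths $|W_j(0)|$ are independent of these vectors, and $\mathbb E|w|^{-2}<\infty$. By Lemma 1 with $q=2$ and exchangeability, the normalized averages have the stated limiting means and vanishing variances. ∎

Theorem 2(b) is proved in Appendix B.

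### 4.2 Proof of Proposition 1

Let $\mathsf Sh(\theta)=\int\sigma(\langle\theta,x\rangle)h(x)\mu(dx)$, and let $\nabla\psi$ denote the gradient of the one-homogeneous extension of $\psi$. Then $\mathsf J=\nabla\mathsf S$. The null space of $\mathsf S$ is spanned by the spherical harmonics of odd degree at least 3. These are absent from $\Delta_t$ and from the range of $\mathsf J^*$.

We split the remaining degrees into blocks indexed by $k=1,2,4,\dots$. Let $\mathsf P_1$ project onto the space $\mathcal V_1$ of degrees 0 and 1. For $k\ge2$, let $\mathcal V_k$ be spanned by the even degrees in $(k/2,2k)$. Fix a smooth nonincreasing $\varphi$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. Let $\mathsf P_k$ multiply each even degree $l$ by $\varphi(l/k)-\varphi(2l/k)$ and annihilate odd degrees. Write $\Lambda_k$ for the kernel of $\mathsf P_k$, and put
$$\Pi_k=\mathsf S^{-1}\mathsf P_k,\qquad \mathsf A=\mathsf I-\eta\mathsf\Phi,\qquad \gamma_2=(d-1)/2,\qquad\gamma_\infty=d-1 .$$
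In this subsection $p\in\{2,\infty\}$.

**Lemma 2.** For $i\le2$, the $i$-th derivatives of $\Lambda_k(y,\theta)$ in $\theta$ are bounded by $Ck^{d-1+i}(1+k\min_\pm|\theta\pm y|)^{-d-1}$. For $\psi\in\mathcal V_k$,
$$\|\mathsf\Phi\psi\|_p\le Ck^{-d}\|\psi\|_p,\qquad \|\mathsf A^t\psi\|_p\le Ce^{-t/(Ck^d)}\|\psi\|_p,\qquad \|\mathsf S\psi\|_2\le Ck^{-1-d/2}\|\psi\|_2,$$
$$k\|\mathsf{JS\Phi}^{-1}\psi\|_\infty+\mathrm{Lip}(\mathsf{JS\Phi}^{-1}\psi)\le C\|\psi\|_\infty .$$

The failure of the network to follow the kernel is measured by
$$F_t=\Delta_t+\mathsf J^*(U_t+G_t+M_t).$$
This definition gives the first identity below. The second defines $\tilde g$.
$$g_t+\eta\mathsf\Phi\sum_{s<t}g_s=F_t-\mathsf J^*M_t,\qquad\quad \tilde g_t+\eta\mathsf\Phi\sum_{s<t}\tilde g_s=F_t .\tag{5}$$

We use the following events, in which $\mathbf 1_s(\theta)=\mathbf 1\{|\langle X_s,\theta\rangle|\le\rho\}$.

- **$\Omega_1$.** All rows satisfy $\lambda\le|W_j(0)|\le\log m$. The sphere has a partition into sets $Q_j$ of measure $1/m$, with $Q_j$ within distance $\rho/2$ of $\theta_j$. For all $k$ and $p$,
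$$\|\Pi_k\Delta_0\|_p\le LkR(1+k/K)^{\gamma_p}.$$
- **$\Omega_2$.** We have $|e_s|+\|\bar\Delta_s\|_\infty\le L$ for $s<T$. For all $I\subset[0,T)$,
$$\|U_I\|_\infty\le L|I|^H,\qquad \mathrm{Lip}(\bar B_I)\le L|I|^{1-H}.$$
- **$\Omega_3$.** We have $\sum_{s<T}\mathbf 1_s(\theta)\le LT\rho$ for all $\theta$. Moreover, whenever $n\le T$, $\omega_n\le T$ and (8) holds for $t<n$, all $I\subset[0,n)$ and all admissible pairs satisfy
$$\|M_I\|_\infty^2\le L\Big(\frac1m+\omega_I\Big),\qquad |Z_I(j,\theta)|^2\le L\Big(\frac1m+\sum_{s\in I}\big(r_s^2\mathbf 1_s(\theta)+\mathbb E_s[r_s^2\mathbf 1_s(\theta)]\big)\Big).\tag{6}$$
- **$\Omega_4$.** For all $n\le T$, the bound $\sum_{t<n}\|\tilde g_t\|_2^2\le R^2(\log m)^{c_2}$ implies $\omega_n\le R^2(\log m)^{c_2+1}$. The constant $c_2$ is fixed below.

Assume $\mathcal E_{n-1}\le T^H$. In a disjoint family of intervals, at most two overlap $[0,n-1)$ without being contained in it. Since $2H=1-1/d$, it follows from $\Omega_2$ and (4) that
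$$[u^{n-1}]_{\ge N}\le L\sqrt T\,(N\wedge T)^{-1/(2d)}.\tag{7}$$
In particular $|u_j(t)|\le LT^H$, and this $L$ does not depend on $c_1$. Fix $c_1$ so that, for $t<n$,
$$\max_j|u_j(t)|\le\rho\lambda\sqrt m/4 .\tag{8}$$
Every point in the convex hull of $\{W_j(t):t<n\}$ then has length at least $\lambda/2$. Its direction is within $\rho$ of every $\theta$ that is admissible for $j$.

We regard $u$ and $z=D+Z$ as functions on the sphere by using the index $j$ on $Q_j$. The next two lemmas show that block $k$ of (5) responds only to increments over at least $k^d$ steps, and that these increments of $F$ are small.

**Lemma 3.** Let $\psi_t,E_t\in\mathcal V_k$ satisfy $\psi_t+Y_t=E_t$ for $0\le t<n$, where $Y_t=\eta\mathsf\Phi\sum_{s<t}\psi_s$. With $A=[E^{n-1};p]_{\ge k^d}$,
$$\sum_{t<n}\|\psi_t\|_p^2\le C(k\wedge K)^dA^2,\qquad [Y^n;p]_{\le N}\le CA\min\big\{1,\ N^{1/2}(k\wedge K)^{d/2}k^{-d}\big\}.$$

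**Lemma 4.** Under $\Omega_1$, (7) and (8), we have $\|\Pi_k\mathsf J^*v\|_p\le Ck\|v\|_p$ for every $v$, and
$$[\Pi_kF^{n-1};p]_{\ge k^d}\le Ck\,[z^{n-1};p]+LkR\,(1+k/K)^{\gamma_p}.$$

We now bound the terms of (4) in turn.

***First term.*** Put $\Theta=R+[z^{n-1}]+[M^{n-1}]$, so that $\Theta\le2T^H$. Apply Lemma 3 to $\psi_t=\Pi_kg_t$ with $p=\infty$. By (5) and Lemma 4,
$$A\le Lk\Theta(1+k/K)^{d-1}.$$
The contribution of block $k$ to $G_t$ is $\mathsf{JS\Phi}^{-1}Y_t$. By Lemmas 2 and 3 with $N=T$, it adds at most $L\Theta\min\{1,K/k\}$ to $[G^n]$.

For $N\le T$, its contribution to $[G^n;\mathrm{Lip}]_{\le N}$ is at most
$$L\Theta\,k\min\{1,(N/k^d)^{1/2}\}\quad\text{if }k\le K,\qquad\quad L\Theta\,K(N/T)^{1/2}\quad\text{if }k>K .$$
Both expressions are at most $L\Theta N^{1/d}$.

There are $O(\log m)$ blocks with $k\le m^3$. For the others, $\Omega_1$, $\Omega_2$ and (8) give $\mathrm{Lip}(g_t)\le m^2$, so $\|\mathsf P_kg_t\|_\infty\le Cm^2/k$. Since $\|\mathsf Jh\|_\infty+\mathrm{Lip}(\mathsf Jh)\le C\|h\|_\infty$ and $T\le m$, these blocks contribute $O(1)$ in total. Hence
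$$[G^n]\le L\Theta,\qquad [G^n;\mathrm{Lip}]_{\le N}\le L\Theta N^{1/d}.\tag{9}$$
Combining (9) with the bound on $\bar B$ in $\Omega_2$ gives
$$[B^n;\mathrm{Lip}]_{\le N}\le L\sqrt T\,N^{1/(2d)},\qquad N\le T.\tag{10}$$

***Second term.*** The powers of $N$ in (7) and (10) cancel. We exploit this by refining Riemann sums, as in Young (1936).

Fix an admissible pair and $I\subset[0,n)$. For dyadic $N$, cut $I$ from the left into pieces $J$ of length $N$, the last possibly shorter. Put
$$\Sigma_N=\sum_JB_J\big(\hat W_j(\min J)\big).$$
Then $D_I=\Sigma_1-B_I(\theta)$. For $N\ge|I|$ we have $|\Sigma_N-B_I(\theta)|\le\rho\,\mathrm{Lip}(B_I)$.

Passing from $N$ to $2N$ merges consecutive pieces $J',J''$ with $|J'|=N$ and $1\le|J''|\le N$. Therefore
$$|\Sigma_N-\Sigma_{2N}|\le\frac4{\lambda\sqrt m}\sum_{(J',J'')}\mathrm{Lip}(B_{J''})\,\|u_{J'}\|_\infty .$$
Pieces from disjoint intervals are disjoint. By the Cauchy–Schwarz inequality,
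$$[D^n]\le\rho\,[B^n;\mathrm{Lip}]_{\le T}+\frac4{\lambda\sqrt m}\sum_{N\le T\text{ dyadic}}[B^n;\mathrm{Lip}]_{\le N}\,[u^{n-1}]_{\ge N}.$$
Inserting (7) and (10), we obtain
$$[D^n]\le L\rho\sqrt{TK}+\frac{LT}{\lambda\sqrt m}\le LR\sqrt{K\rho}.\tag{11}$$

***Third and fourth terms.*** We first work in $L^2$, where $\int\mathbf 1_s(\theta)\mu(d\theta)\le C\rho$. Since $\omega_{n-1}\le T$, we can integrate (6) at horizon $n-1$:
$$[Z^{n-1};2]^2\le L+L\rho\sum_{s<n-1}\big(r_s^2+\mathbb E_sr_s^2\big)\le LR^2 .$$
With (11), this gives $[z^{n-1};2]\le LR$. Apply Lemmas 3 and 4 to $\psi_t=\Pi_k\tilde g_t$ with $p=2$. Since $\mathsf P_k=\mathsf S\Pi_k$,
$$\sum_{t<n}\|\mathsf P_k\tilde g_t\|_2^2\le Lk^{-d-2}(k\wedge K)^d\,k^2R^2(1+k/K)^{d-1}\le LR^2\min\{1,K/k\}.$$
Each degree lies in at most two blocks, so $\sum_{t<n}\|\tilde g_t\|_2^2\le LR^2$.

We have not yet used $\Omega_4$, and may choose $c_2$ so that this last $L$ is at most $(\log m)^{c_2}$. Then $\omega_n\le LR^2\le T$, and (6) applies at horizon $n$. Using $r_s^2\le L+2g_s(X_s)^2$ and the count in $\Omega_3$, we get
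$$[M^n]^2+[Z^n]^2\le L(T\rho+\omega_n)\le LR^2 .$$
Thus $\Theta\le LR$, and (9) gives $[G^n]\le LR$. Every term of $\mathcal E_n$ is now bounded by $LR$. ∎

### 4.3 $\Omega_1,\dots,\Omega_4$ occur with high probability

**The event $\Omega_1$.** The bounds on the lengths follow from a union bound, and the partition from (C1) in Appendix C. Under the symmetric initialization, we halve each cell. The first bound of Lemma 4, which uses only Lemma 2, gives $\|\Pi_kf^*\|_\infty\le Ck$.

It remains to treat $f_0=f(\cdot;W(0))$, which vanishes under the symmetric initialization. Otherwise
$$\Pi_kf_0(y)=m^{-1/2}\sum_ja_j|W_j(0)|\,\Lambda_k(y,\theta_j).$$
Its mean squared $L^2$ norm is at most $Ck^{d-1}$. Given the rows, its variance at each $y$ is at most $Lk^{d-1}(1+k\rho)^{d-1}$, by the partition and Lemma 2. Use Markov's inequality for $p=2$. For $p=\infty$, use Hoeffding's inequality on a $1/(Ck)$-net, which suffices for polynomials of degree at most $2k$. With probability tending to one, for all dyadic $k$,
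$$\|\Pi_kf_0\|_p\le L\log(2k)\,k^{(d-1)/2}(1+k\rho)^{\gamma_p-\gamma_2}.$$
This implies the required bound, because $K^{d-3}\le R^2$ and $\rho\le1/K$.

**The event $\Omega_2$.** Fix an $m^{-3}$-net $\mathcal N$ of $\mathbb S$ with at most $Cm^{3(d-1)}$ points. For $\theta'\in\mathcal N$, the slab $|\langle x,\theta'\rangle|\le m^{-3}$ contains $2d$ of the inputs with probability at most $Cm^{-4d}$. With high probability, therefore, each $\theta$ and its nearest net point $\theta'$ satisfy
$$V(X_s,\theta)=V(X_s,\theta')\quad\text{for all but at most }2d\text{ times }s<T.\tag{12}$$

Appendix A.1 shows that $\bar\Delta_s(x)$ and $\bar r_s$ are uniformly sub-Gaussian, and proves the moment bounds (16). Take moments of order $\log m$ and a union bound. This gives the required bounds on $\mathcal N$ for $\bar\Delta_s$, for $U_I$, and for the derivative of $\bar B_I$.

The bound for $U_I$ extends to the sphere by (12). The function $\bar\Delta_s$ is $LT$-Lipschitz. The derivative of $\mathsf Jh$ at $\theta$ is a constant times the average of $h(x)xx^\top$ over $\mathbb S\cap\theta^\perp$, so the derivative of $\bar B_I$ is $LT^2$-Lipschitz. The other two bounds thus extend as well.

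**The event $\Omega_3$.** The count follows from Chernoff's bound for the slabs of half-width $2\rho$ around net points.

Apply (C2) to the coordinates of $M_I(\theta')$ and $Z_I(j,\theta')$. Take a union bound over $I$, $j$, $\theta'\in\mathcal N$, and dyadic variance levels between $1/m$ and $m^2$. These levels suffice on $\Omega_2$ when $\omega_n\le T$.

If $(j,\theta)$ is admissible and (8) holds, the gates of $W_j(s)$, $\theta$ and $\theta'$ all agree when $\mathbf 1_s(\theta)=0$. This proves (6) with $\theta'$ on the left-hand sides. By (12), replacing $\theta'$ with $\theta$ changes at most $2d$ jumps, and the square of each is controlled by the right-hand side. The change in the compensator is controlled in the same way by the Cauchy–Schwarz inequality, since the two gates differ on a set of measure at most $Cm^{-3}$.

**The event $\Omega_4$.** Let
$$\Xi_t=\eta\sum_{s<t}\big(g_s(X_s)V_{X_s}-\mathsf J\tilde g_s\big).$$
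By (5), $\mathsf J^*\Xi_t=\tilde g_t-g_t$. Since $\|V_x\|_2^2=1/2$ and $\eta<4$,
$$\begin{aligned}\mathbb E_t\|\Xi_{t+1}\|_2^2-\|\Xi_t\|_2^2&\le-2\eta\|g_t-\tilde g_t\|_2^2+\frac{\eta^2}2\big(\|g_t-\tilde g_t\|_2+\|\tilde g_t\|_2\big)^2\\&\le-C^{-1}\|g_t\|_2^2+C\|\tilde g_t\|_2^2 .\end{aligned}$$
Let $\varsigma$ be the first $n$ with $\sum_{t\le n}\|\tilde g_t\|_2^2>R^2(\log m)^{c_2}$, truncated at $T$. This is a stopping time, and summing up to it gives
$$\mathbb E\,\omega_\varsigma\le CR^2(\log m)^{c_2}.\tag{13}$$
By Markov's inequality, $\Omega_4$ has probability at least $1-C/\log m$.

## 5 Conclusion

On a noisy stream, the neurons of a wide ReLU network keep moving after the prediction error has settled. They follow an explicit Gaussian law whose exponent depends only on the input dimension. Two questions remain open: whether Gaussian rows also reach the horizon $m^{d/(d+1)}$, and how the neurons move beyond it.

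## Appendix A: Proofs of Technical Lemmas

We write $\beta_l$ for the eigenvalue of $\mathsf\Phi$ on the harmonics of degree $l$, and $Y_{l,1},\dots,Y_{l,d_l}$ for an orthonormal basis of them. Their asymptotics are given in (C4).

### A.1 Proof of Lemma 1

**The residual.** Fix $x$ and $t$. Define
$$v_0=V_x,\qquad \phi_i=\langle v_i,V_{X_{t-1-i}}\rangle,\qquad v_{i+1}=v_i-\eta\phi_iV_{X_{t-1-i}}.$$
Unrolling (2) and expanding $\|v_{i+1}\|_2^2$ give
$$\bar\Delta_t(x)=-\eta\sum_{i<t}\phi_i\,e_{t-1-i},\qquad \eta^2\tau^2\phi_i^2=\nu\big(\|v_i\|_2^2-\|v_{i+1}\|_2^2\big).$$
The $\phi_i$ depend only on the inputs, and their squares telescope. Hence $\bar\Delta_t(x)$ is uniformly sub-Gaussian. Starting instead from $v_0=\mathsf Jh$ gives $\mathbb E\langle\bar\Delta_t,h\rangle^2\le\nu\|\mathsf Jh\|_2^2$.

The number $\varepsilon_i=\mathbb E\|v_i\|_2^2$ does not depend on $x$ or $t$, and it tends to zero. To see this, write $v_{i+1}=(\mathsf I-\eta\mathsf{JJ}^*)v_i+\zeta_i$. The $\zeta_i$ are martingale differences with $\sum_i\mathbb E\|\zeta_i\|_2^2\le C\sum_i\mathbb E\phi_i^2<\infty$. All these vectors lie in the closure of the range of $\mathsf J$, where the powers of $\mathsf I-\eta\mathsf{JJ}^*$ are contractions tending strongly to zero. Orthogonality and dominated convergence give the claim.

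For $t\ge n$, the first $n$ terms of the series for $\bar\Delta_t(x)$ form an $n$-dependent sequence with second moment $\nu(1/2-\varepsilon_n)$. The remainder has second moment at most $\nu\varepsilon_n$. So for deterministic weights $w_t\ge0$ and every $n$,
$$\mathbb E\Big|\sum_tw_t\big(\bar\Delta_t(x)^2-\nu/2\big)\Big|\le C\sqrt{\varepsilon_n}\sum_tw_t+C\Big(n\sum_tw_t^2\Big)^{1/2}.\tag{14}$$
Taking $w_t=1/T$ and integrating over $x$ proves the last claim of the lemma.

**Moments.** Define the martingale differences $\xi_s(h)=\bar r_sh(X_s)-\langle\bar\Delta_s,h\rangle$. By induction,
$$\sum_{s<t}\bar r_sh(X_s)=\sum_{s<t}\xi_s(\mathsf A^{t-1-s}h).$$
Consequently
$$U_t(\theta)=\eta\sum_{s<t}\xi_s(\mathsf A^{t-1-s}V^\theta),\qquad \bar B_t(\theta)=\eta\sum_{s<t}\xi_s\big((\mathsf A^{t-1-s}-\mathsf I)V^\theta\big).\tag{15}$$
For deterministic $h_s$ and $p\ge2$, sub-Gaussianity, (C3) and Minkowski's inequality give
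$$\Big\|\sum_s\xi_s(h_s)\Big\|_{L^p(\mathbb P)}\le Cp^2\Big[\Big(\sum_s\|h_s\|_2^2\Big)^{1/2}+\max_s\|h_s\|_\infty\Big].$$

Consider an increment of (15) over $N$ steps. Earlier samples enter through the operators $\mathsf A^i(\mathsf A^N-\mathsf I)$ with $i\ge0$. The $N$ new samples enter through $\mathsf A^i$ for $U$, and through $\mathsf A^i-\mathsf I$ for $\bar B$, with $i<N$. On degree $l$, the squares of these multipliers sum to at most $C\min\{N,1/\beta_l\}$ for $U$ and $C\min\{N,N^2\beta_l\}$ for $\bar B$.

The coefficients of $V^\theta$ in degree $l$ are $\mathsf JY_{l,i}(\theta)=\alpha_l\nabla Y_{l,i}(\theta)$. By rotation invariance, their squares sum to $d_l\beta_l\le C(1+l)^{-2}$. Likewise, the squares of their derivatives sum to at most $C\alpha_l^2d_l(1+l)^4\le C$. Thus $\sum_s\|h_s\|_2^2$ is at most $CN^{1-1/d}$ for $U_I(\theta)$, and at most $CN^{1+1/d}|\theta-\theta'|^2$ for $\bar B_I(\theta)-\bar B_I(\theta')$.

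For the sup norms, Lemma 2 bounds $\mathsf A^i(\mathsf A^{N'}-\mathsf I)$ on $\mathcal V_k$ by $C\min\{1,Nk^{-d}\}$ when $N'\le N$. It also gives $\|\mathsf P_kV^\theta\|_\infty\le C$. Since $V^\theta-V^{\theta'}$ is supported in a slab of half-width $|\theta-\theta'|$, it gives $\|\mathsf P_k(V^\theta-V^{\theta'})\|_\infty\le Ck|\theta-\theta'|$ as well. Summing over $k$ bounds $\|h_s\|_\infty$ by $C\log(2N)$ and by $CN^{1/d}|\theta-\theta'|$ in the two cases. We conclude that
$$\|U_I(\theta)\|_{L^p(\mathbb P)}\le Cp^2|I|^H,\qquad \|\bar B_I(\theta)-\bar B_I(\theta')\|_{L^p(\mathbb P)}\le Cp^2|I|^{1-H}|\theta-\theta'|.\tag{16}$$
This proves the moment claim, and tightness by Kolmogorov's criterion.

**The Gaussian limit.** Condition on the directions. By (15), a fixed linear combination of finitely many values $U_t(\theta_j)$ equals $\eta\sum_{s<T}\xi_s(h_s)$, where
$$\sum_s\|h_s\|_2^2\le CT^{2H},\qquad \|h_s\|_\infty\le C\log T,\qquad \sum_s\|\mathsf Jh_s\|_2^2\le C\sum_ld_l\beta_l\le C .$$
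Lyapunov's fourth-moment condition follows. Moreover,
$$\mathbb E_s\xi_s(h_s)^2=\int(\tau^2+\bar\Delta_s^2)h_s^2\,d\mu-\langle\bar\Delta_s,h_s\rangle^2 .$$
The last terms have bounded total expectation. Apply (14) with $w_s=h_s(x)^2$ and integrate over $x$. The conditional variances then sum to
$$(\tau^2+\nu/2)\sum_s\|h_s\|_2^2+o_{\mathbb P}(T^{2H}).$$

Note that $\tau^2+\nu/2=2\nu/\eta$. By the martingale central limit theorem, it remains to find the limit of $T^{-2H}$ times
$$\nu\sum_{l:\,\beta_l>0}\frac{(1-\eta\beta_l)^{|t-t'|}-(1-\eta\beta_l)^{t+t'}}{1-\eta\beta_l/2}\;\mathbf G_l(\theta,\theta'),\qquad \mathbf G_l(\theta,\theta')=\frac1{\beta_l}\sum_i\mathsf JY_{l,i}(\theta)\,\mathsf JY_{l,i}(\theta')^\top.\tag{17}$$
Rotation invariance gives
$$\mathbf G_l(\theta,\theta)=\frac{d_l}{1+l(l+d-2)}\Big[\theta\theta^\top+\frac{l(l+d-2)}{d-1}(I-\theta\theta^\top)\Big].$$
By (C4) and a Riemann sum over even $l$,
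$$\sum_ld_l\big(1-(1-\eta\beta_l)^t\big)\sim\frac{(\eta b_dt)^{2H}}{(d-2)!}\int_0^\infty y^{d-2}\big(1-e^{-y^{-d}}\big)\,dy=\frac{\Gamma(1/d)}{(d-1)!}(\eta b_dt)^{2H}.$$
This gives the stated covariance when $\theta=\theta'$.

For independent uniform directions, $\mathbf G_l$ has $L^2(\mu\otimes\mu)$ norm $\sqrt{d_l}$. So (17) has norm at most
$$C\sum_l\sqrt{d_l}\,\min\{1,T\beta_l\}\le C\sqrt T=o(T^{2H}).$$
The normalized cross-covariances vanish in probability, which gives independence in the limit. ∎

### A.2 Proof of Lemma 2

The kernel bound is (C5), averaged over $\pm y$ to remove odd degrees. The bound on $\mathsf S$ follows from (C4).

For the other bounds we may take $k$ large, since each $\mathcal V_k$ is finite-dimensional and $0<\eta\beta_l<1$ on it. The formula in (C4) extends $\beta_l$ to a smooth function of $l\ge2$. By Stirling's expansion, it is of order $l^{-d}$ and its $i$-th derivative is $O(l^{-d-i})$. Hence
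$$k^d\beta_l,\qquad e^{t/(Ck^d)}(1-\eta\beta_l)^t,\qquad \frac{k^2}{1+l(l+d-2)}$$
have derivatives of each order in $l/k\in[1/4,4]$ that are bounded uniformly in $k$ and $t$. Multiply them by a cutoff equal to one on $[1/2,2]$, apply (C5), and integrate the kernels. For the last bound, use that $\mathsf{JS\Phi}^{-1}$ acts on degree $l$ as $\nabla/(1+l(l+d-2))$. ∎

### A.3 Proof of Lemma 3

Replace $E$ by $E^{n-1}$, and put $\mathsf A_i=\eta\mathsf\Phi\mathsf A^{i-1}$. On $\mathcal V_k$ we have $\sum_{i\ge1}\mathsf A_i=\mathsf I$ and $\|\mathsf A_i\|\le Ck^{-d}e^{-i/(Ck^d)}$. Solving the recursion gives
$$Y_t=\sum_{i\ge1}\mathsf A_iE_{t-i},\qquad \psi_t=\sum_{i\ge1}\mathsf A_i(E_t-E_{t-i}).$$

Since $E$ vanishes at negative times, $\|E_t\|_p\le A$. Hence $\sum_{t<n}\|\psi_t\|_p^2\le CTA^2$.

For $i\ge k^d$, splitting into residue classes modulo $i$ gives $\sum_t\|E_t-E_{t-i}\|_p^2\le iA^2$. An increment of length $i<k^d$ is a difference of increments of lengths $i+k^d$ and $k^d$, so the same sum is then at most $6k^dA^2$. Minkowski's inequality gives $\sum_t\|\psi_t\|_p^2\le Ck^dA^2$. This proves the first claim.

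By the Cauchy–Schwarz inequality,
$$[Y^n;p]_{\le N}^2\le N\sum_{t<n}\|\eta\mathsf\Phi\psi_t\|_p^2\le CN(k\wedge K)^dk^{-2d}A^2 .$$
In particular, intervals of length at most $k^d$ contribute at most $CA$ to $[Y^n;p]$. Longer subintervals of $[0,n)$ also contribute at most $CA$, by the convolution formula for $Y$ and Minkowski's inequality. ∎

### A.4 Proof of Lemma 4

The operator $\Pi_k\mathsf J^*$ is the adjoint of $\nabla\mathsf P_k$, so its kernel is $\nabla_\theta\Lambda_k(y,\theta)$. Lemma 2 and Schur's test give the first claim.

For $I=[s,t)\subset[0,n-1)$, identity (4) gives
$$F_I=(\Delta_I+\mathsf J^*u_I)-\mathsf J^*z_I .$$
The last term contributes at most $Ck[z^{n-1};p]$. The jump $F_0=\Delta_0$ affects at most one interval and is covered by $\Omega_1$.

For the remaining term, note that $\Pi_k$ maps $\sigma(\langle w,\cdot\rangle)$ to $|w|\Lambda_k(\cdot,\hat w)$. For $\theta\in Q_j$, let $\pi_b(\theta)$ be the direction of $(1-b)W_j(s)+bW_j(t)$. Integrating along these segments gives
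$$\Pi_k(\Delta_I+\mathsf J^*u_I)(y)=\int\Big\langle u_I(\theta),\int_0^1\big[\nabla\Lambda_k(y,\theta)-\nabla\Lambda_k(y,\pi_b(\theta))\big]db\Big\rangle\,\mu(d\theta).$$
By (8), $|\pi_b(\theta)-\theta|\le\rho$. By Lemma 2, the absolute integral of this kernel in $\theta$ is at most $Ck(k\rho+(k\rho)^{d-1})$. Its absolute integral in $y$ is at most $Ck\min\{1,k\rho\}$. By Schur's test and (7), this term contributes at most
$$Lk\,\big(k\rho+(k\rho)^{\gamma_p}\big)\sqrt{T/(k\wedge K)} .$$
For $k\le K$, the expression after $Lk$ is at most $2R\sqrt{k\rho}\le2R$. For $k>K$, it is at most $(k/K)^{\gamma_p}$ times its value at $K$. ∎

## Appendix B: The Lower Bound under the Symmetric Initialization

We prove Theorem 2(b). Write $1'=1+m/2$, and put
$$\mathcal M=Z(1,\theta_1)-Z(1',\theta_1),\qquad A=2\sqrt{T\delta}/\log m .$$
By (4) and (11), with high probability $u_1-u_{1'}$ stays within $LR\sqrt{K\rho}\le A/2$ of the martingale $\mathcal M$. It suffices to show that $|\mathcal M|$ reaches $A$.

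**The variance is large.** The label noise alone gives the $t$-th increment of $\mathcal M$ a conditional variance of at least $\eta^2\tau^2\angle(W_1(t),W_{1'}(t))/\pi$. The two neurons have opposite outer weights. By Theorem 2(a), uniformly in $t\le T$,
$$\angle\big(W_1(t),W_{1'}(t)\big)=\frac{2|(I-\theta_1\theta_1^\top)U_t(\theta_1)|+o(T^H)}{\sqrt m\,|W_1(0)|}.$$
Here $\delta\asymp T^H/\sqrt m$. By Lemma 1, the time average of $T^{-H}|(I-\theta_1\theta_1^\top)U_t(\theta_1)|$ converges in law to an almost surely positive variable. So, with probability tending to one, the predictable quadratic variation satisfies
$$\langle\mathcal M\rangle_T\ge T\delta/\log m .\tag{18}$$

**The jumps are small.** Let $\varsigma'$ be the minimum of the time $\varsigma$ in (13) and the first time that (8) fails. Set $\varsigma'=0$ outside $\Omega_1$. Section 4 shows that $\varsigma'=T$ with high probability.

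For $t<\varsigma'$, the squared jump of $\mathcal M$ is at most a constant times $\bar r_t^2+g_t(X_t)^2\mathbf 1_t(\theta_1)$ plus the conditional expectation of this quantity. The pairs of neurons are exchangeable. In expectation, we may therefore replace $\mathbf 1_t(\theta_1)$ by $m^{-1}\sum_j\mathbf 1_t(\theta_j)$, which is at most $C\rho$ by the partition in $\Omega_1$. By sub-Gaussianity and (13),
$$\mathbb E\max_{t<\varsigma'}|\mathcal M_{t+1}-\mathcal M_t|^2\le L+L\rho R^2\le A^2 .$$
The last step uses $T\ge\sqrt m$, which makes $T\delta$ polynomially large and $\rho\le1/K$ polynomially small.

**Conclusion.** Let $\varsigma''$ be the minimum of $\varsigma'$ and the first time that $|\mathcal M|\ge A$. Then
$$\mathbb E\langle\mathcal M\rangle_{\varsigma''}=\mathbb E|\mathcal M_{\varsigma''}|^2\le4A^2=16\,T\delta/(\log m)^2 .$$
By Markov's inequality and (18), $\varsigma''<T=\varsigma'$ with probability tending to one. On that event, $|\mathcal M|$ reaches $A$. ∎

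## Appendix C: Auxiliary Results

**(C1) Matching** (García Trillos et al., 2020, Theorem 2). Take $m$ independent uniform points on $\mathbb S$, with $d\ge3$. With probability tending to one, there is a map that sends $\mu$ to their empirical measure and moves no point by more than $Cm^{-1/(d-1)}\log m$.

**(C2) Self-normalized inequality** (Bercu and Touati, 2008, Theorem 2.1). For square-integrable real martingale differences $\zeta_s$ and $x,y>0$,
$$\mathbb P\Big(\Big|\sum_s\zeta_s\Big|\ge x,\ \sum_s\big(\zeta_s^2+\mathbb E_s\zeta_s^2\big)\le y\Big)\le2e^{-x^2/(2y)}.$$

**(C3) Rosenthal's inequality** (Hitczenko, 1990). For real martingale differences and $p\ge2$,
$$\Big\|\sum_s\zeta_s\Big\|_{L^p(\mathbb P)}\le Cp\,\Big[\Big\|\sum_s\mathbb E_s\zeta_s^2\Big\|_{L^{p/2}(\mathbb P)}^{1/2}+\Big(\sum_s\mathbb E|\zeta_s|^p\Big)^{1/p}\Big].$$

**(C4) Spectrum** (Funk–Hecke formula; see Bach, 2017, Appendix D). On degree $l$, the operator $\mathsf S$ is multiplication by $\alpha_l$. Here $\alpha_1=1/(2d)$, $\alpha_l=0$ for odd $l\ge3$, and
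$$|\alpha_l|=\frac{\Gamma(d/2)\,|\Gamma((l-1)/2)|}{4\pi\,\Gamma((l+d+1)/2)}\qquad\text{for even }l.$$
Since $\mathsf J=\nabla\mathsf S$, we have $\beta_l=\alpha_l^2(1+l(l+d-2))$. Thus $\beta_l\sim b_dl^{-d}$ along even $l$. Also $d_l\sim2l^{d-2}/(d-2)!$, and $\beta_l\le1/(4d)$ for all $l$ (Xu and Zhu, 2021, Corollary 1).

**(C5) Localized kernels** (Dai and Xu, 2013, Section 2.6). Let $\phi$ be smooth and supported in $[1/4,4]$. The operator that multiplies degree $l$ by $\phi(l/k)$ has a kernel whose derivatives of order $i\le2$ are bounded by $Ck^{d-1+i}(1+k|\theta-y|)^{-d-1}$. The constant depends only on $d$ and on bounds for finitely many derivatives of $\phi$.
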